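# Faithful Projection onto Estimated Mean Deviation Subspaces: An $n^{3/4}$ Threshold, Spurious Change Points and a Correction

Claude

*Autonomous unpublished manuscript*

**Abstract:** Projection onto the central mean deviation subspace preserves the change points of a sequence. This paper asks whether that remains true when the subspace is estimated from the sequence being projected. We call a reduced sequence *faithful* if it is a step function with the original change points plus white noise, up to an error whose total Euclidean norm vanishes. Consider $n$ observations in dimension $p$, a fixed number $K$ of well-separated changes of constant size, a known structural dimension, and Gaussian noise with an unknown well-conditioned covariance. Let $p=o(n)$ and let the changes lie away from block boundaries. The estimator of Zhu et al. [2022] with block length $\beta_n=o(n)$ is then faithful if and only if $p^2(\beta_n+n/\beta_n)=o(n^2)$. Thus $\beta_n\asymp\sqrt n$ is optimal for this criterion, and the threshold is $p\asymp n^{3/4}$. No quadratic target matrix with bounded, trace-free weights that retain the signal can pass this threshold, except at a vanishing fraction of change locations. For $\beta_n\asymp\sqrt n$, least squares with a sufficiently large logarithmic penalty finds $K$ changes if $p\ll n^{3/4}\sqrt{\log n}$, and exactly $3K$ if $p\gg n^{3/4}\sqrt{\log n}$. A closed-form correction restores faithfulness for all $p=o(n)$. With longer blocks it gives the same representation, with shrunken jumps, for all $p=o(n^2)$.

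*Key words and phrases:* Block length; Change point; Dimension reduction; Gaussian coupling; Moment deviation subspace.

## 1. Introduction

This research is motivated by a two-step approach to high-dimensional change point detection. Zhu et al. [2022] introduced the central mean deviation subspace, which is spanned by the differences of the segment means. They showed that projection onto it preserves the change points, and that it can be estimated consistently when $p=o(n)$. The data are then projected onto the estimate and passed to a low-dimensional method. Yu et al. [2023] developed a kernel version, and Yu et al. [2025] a functional version.

The estimated subspace depends on the noise that it projects. Consistency therefore does not tell us whether the reduced sequence follows the model that the second step assumes. The estimator also has a block length $\beta_n$, which Zhu et al. [2022, Remark 2.1] set to $\lfloor\sqrt n\rfloor$ by a rule of thumb. They note that a principled choice would need a criterion other than estimation error. We study the whole reduced sequence, and this supplies such a criterion.

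Effects of reusing data are known in related fields. Läuter [1996] obtained exact null distributions when the directions depend only on the total scatter matrix. Lee et al. [2010] showed that in-sample and out-of-sample principal component scores differ in scale. Cardini et al. [2019] documented spurious groups in between-group principal component analysis. Kim et al. [2020] studied inference after sufficient dimension reduction in fixed dimension. Montanari and Zhou [2022] bounded the empirical distributions of data-dependent projections of pure noise, which disregard the time order. In change point analysis, the dependence has been avoided by sample splitting [Wang and Samworth, 2018, Yu et al., 2025] or by using U-statistics without projection [Wang and Shao, 2023]. To our knowledge, it has not been determined when the in-sample reduced sequence retains the change structure.

For Gaussian noise, we give a necessary and sufficient condition within a class of quadratic target matrices. For jumps of constant size, the best threshold in this class is $p\asymp n^{3/4}$, and the rule of thumb attains it. Slightly above the threshold, a change in the interior of a block produces two false changes at the ends of that block, although the subspace estimate is consistent. We prove this last statement under moment conditions that allow heteroscedasticity. We also give a correction that needs neither sample splitting nor a preliminary segmentation.

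Throughout, the observations are independent, the number of changes is fixed, the segments have length of order $n$, and the structural dimension is known. All probabilistic results except Theorem 4.1(a) assume Gaussian noise with a constant, well-conditioned covariance.

The paper is organized as follows. Subsection 2.1 defines and characterizes faithfulness. Subsection 2.2 determines the block length. Section 3 gives the correction, and Section 4 treats the estimated number of changes. Section 5 discusses limitations. All proofs are in the Supplementary material that follows it.

## 2. Faithful dimension reduction

We write $\|\cdot\|$ for the operator norm, to which $O_p$ and $o_p$ refer. For matrices with a fixed number of columns it is equivalent to the Frobenius norm $\|\cdot\|_F$. The positive constants $c,C$ do not depend on $n$ and may vary. A *frame* is a $p\times q$ matrix with orthonormal columns. A *standard Gaussian* matrix has independent $N(0,1)$ entries.

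### 2.1 The faithfulness criterion

Let $X_i=\mu_i+\epsilon_i\in\mathbb R^p$ for $1\le i\le n$. The means take the values $\mu^{(1)},\dots,\mu^{(K+1)}$ on the segments determined by change points $z_1<\dots<z_K$. Let the frame $B$ be a basis of $\mathrm{Span}\{\mu^{(k)}-\mu^{(l)}\}$. Stacking the observations as rows gives
$$X=\mathbf 1\bar\mu^\top+\Theta B^\top+\mathcal E,\qquad \mathbf 1^\top\Theta=0,\qquad \Lambda:=\Theta^\top\Theta. \tag{2.1}$$
Let $H$ be the orthogonal projector onto the vectors in $\mathbb R^n$ that are constant on each segment. Put $\Pi=I-H$ and $J=\mathbf 1\mathbf 1^\top/n$.

**Assumption 1.** The integers $K\ge q\ge1$ are fixed, $q$ is known, and each segment has length at least $cn$. For some $\lambda\to\infty$ with $\lambda\le Cn$, the eigenvalues of $\Lambda$ and the numbers $n\|\mu^{(k+1)}-\mu^{(k)}\|^2$ lie in $[c\lambda,C\lambda]$.

**Assumption 2.** The $\epsilon_i$ are independent $N(0,\Sigma)$, and the unknown matrix $\Sigma$ has eigenvalues in $[c,C]$.

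Jumps of constant size correspond to $\lambda\asymp n$. Write $\tau=\mathrm{tr}\,\Sigma$ and $S(V)=(V^\top\Sigma V)^{1/2}$. The ideal reduction $XB$ is a step function plus white noise with scale $S(B)$.

**Definition 2.1.** A sequence of random $n\times q$ matrices $Y$ is *faithful* if, possibly on an extended probability space,
$$Y=F+NS+o_p(1),$$
where $N$ is standard Gaussian, $F=HF$, $(I-J)F=\Theta+o_p(\sqrt\lambda)$ and $S=S(B)+o_p(1)$.

The remainder is not divided by $\sqrt n$. Hence the normalized CUSUM statistics of $Y$ agree with those of $F+NS$ up to $o_p(1)$, simultaneously at all locations and scales. The matrices $F$ and $S$ may depend on $N$.

Now divide the sample into $m=n/\beta_n$ blocks of length $\beta_n\ge2$. We assume that $m$ is an integer, dropping final observations if necessary. Let $\bar P$ be the block averaging projector, $P=\bar P-J$ and $Q=I-\bar P$. The Mahalanobis matrix and pooled covariance estimator of Zhu et al. [2022] are $M_n=2X^\top(I-J)X/(n-1)$ and $\Sigma_{pooled,n}=X^\top QX/(n-m)$. Their target matrix is therefore
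$$\Delta_n=M_n-2\Sigma_{pooled,n}=\frac{2}{n-1}X^\top(P-\alpha Q)X,\qquad \alpha=\frac{m-1}{n-m}. \tag{2.2}$$
We allow more general weights.

**Definition 2.2.** A deterministic symmetric $n\times n$ matrix $A$ is *admissible* if $A\mathbf 1=0$, $\mathrm{tr}\,A=0$, $\|A\|\le C$ and $\Theta^\top A\Theta\succeq c\lambda I$.

The trace condition is what removes the unknown covariance, because $E(X^\top AX)=B\Theta^\top A\Theta B^\top+\mathrm{tr}(A)\Sigma$. The last condition says that the target matrix retains the signal.

Let $\hat B$ span the leading $q$ eigenvectors of $X^\top AX$. Unless stated otherwise, we use the orthonormal basis nearest to $B$. For the matrix (2.2) we write $B_n$ in place of $\hat B$. Define
$$s^2=\|A\|_F^2+\lambda\|\Pi AH\|_F^2. \tag{2.3}$$

**Theorem 2.1.** *Let Assumptions 1 and 2 hold, let $A$ be admissible, and suppose that*
$$p+\sqrt p\,\|A\|_F=o(\lambda). \tag{2.4}$$
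*Then $\hat B-B=o_p(1)$, and the following hold.*

*(a) If $ps/\lambda\to0$, then $X\hat B$ is faithful.*

*(b) Suppose also that $\|A\|_F+\|\Pi A\Theta\|_F\ge cs$, which is automatic when $K=q$. If $X\hat B$ is faithful, then $ps/\lambda\to0$.*

**Remark 2.1.** When $\lambda\asymp n$, condition (2.4) is just $p=o(n)$. Informally, estimating $B$ adds to the reduced sequence a copy of itself, filtered by $A$ and scaled by about $p/\lambda$. The first term of (2.3) measures the filtered noise. The second measures the part of the filtered signal that is not constant on the true segments.

### 2.2 The block length determination

Let $g_k$ be the distance from $z_k$ to the nearest multiple of $\beta_n$, and let $g=\max_k g_k$.

**Corollary 2.1.** *Under Assumptions 1 and 2, suppose that $m\to\infty$ and $p+\sqrt{pm}=o(\lambda)$. Then $XB_n$ is faithful if and only if*
$$p^2\left(\frac n{\beta_n}+\frac{g\lambda}{n}\right)=o(\lambda^2).$$
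*If $\lambda\asymp n$ and $g\asymp\beta_n$, this condition is $p^2(\beta_n+n/\beta_n)=o(n^2)$.*

Since the locations are unknown, one must allow $g\asymp\beta_n$. The best block length is then $\beta_n\asymp n/\sqrt\lambda$, and it permits $p=o(\lambda^{3/4})$. For constant jumps this is the rule $\beta_n\asymp\sqrt n$.

One might hope to do better with overlapping blocks, smooth kernels or multiscale weights. The next theorem excludes this within the admissible class.

**Theorem 2.2.** *Consider one change at $z\in[n/4,3n/4]$ with squared jump $\lambda/n$, where $\lambda\to\infty$ and $\lambda\le Cn$. Let $A$ be admissible, with common constants, for all these $z$, and write $s_z$ for (2.3). Then, for every $t>0$,*
$$\#\{z:s_z\le t\}\le Cnt^4/\lambda.$$
*Suppose further that Assumption 2 and (2.4) hold, and that $X\hat B$ is faithful along every sequence of locations $z_n\in\mathcal Z_n\subset[n/4,3n/4]$. Then $\#\mathcal Z_n=o(n\lambda^3/p^4)$. In particular, $\#\mathcal Z_n=o(n)$ if $p\ge c\lambda^{3/4}$.*

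**Remark 2.2.** The vector version of the difference-based target in Yu et al. [2025] has $A=I-J-L_0/2$, where $L_0$ is the Laplacian of the path on $n$ vertices. It is admissible, with $s\asymp\|A\|_F\asymp\sqrt n$. In the setting of Theorem 2.1 with $\lambda\asymp n$, it is faithful exactly when $p=o(\sqrt n)$.

## 3. A correction algorithm for the reduced sequence

Theorem 2.2 concerns plain projections. We can pass its threshold by subtracting the filtered copy. The subtracted term is analogous to the Onsager term in approximate message passing [Bayati and Montanari, 2011].

**Algorithm 1** (Corrected reduction).

1. Compute $\Delta_n$ in (2.2), an orthonormal basis $B_n$ of its leading $q$-dimensional eigenspace, and $Y=XB_n$.
2. Compute $D=\frac{n-1}{2}B_n^\top\Delta_nB_n$ and $\hat\tau=\mathrm{tr}\,\Sigma_{pooled,n}$.
3. Return $\tilde Y=Y-\hat\tau PYD^{-1}$.

**Theorem 3.1.** *Under Assumptions 1 and 2, suppose that $m\to\infty$ and $m^2(p+m)=o(\lambda^2)$. For a suitable choice of the basis $B_n$, and on an extended probability space,*
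$$\tilde Y=\mathbf 1a^\top+\Theta R+NS+o_p(1). \tag{3.1}$$
*Here $a$ is a random vector, $N$ is standard Gaussian, $R=R_n\{I+o_p(1)\}$ and $S=S_n+o_p(1)$, where*
$$R_n=\Lambda^{1/2}(\Lambda+\tau I)^{-1/2},\qquad S_n=\{R_nB^\top\Sigma BR_n+\mathrm{tr}(\Sigma^2)(\Lambda+\tau I)^{-1}\}^{1/2}.$$
*Also $B^\top B_n=R_n\{I+o_p(1)\}$. If in addition $p=o(\lambda)$, then $\tilde Y$ is faithful.*

**Remark 3.1.** For constant jumps and $\beta_n\asymp\sqrt n$, the hypothesis is exactly $p=o(n)$. With $m$ growing slowly, it covers every $p=o(\lambda^2)$. When $\lambda\ll p\ll\lambda^2$, the estimated subspace is asymptotically orthogonal to the true one. Nevertheless, the signal in (3.1) has the original change points and diverging energy of order $\lambda^2/(\lambda+p)$. For one change, this order agrees with the localization rate of Wang and Shao [2023]. When $\lambda=O(\sqrt p)$, a dense change cannot be detected with vanishing error probabilities, even at a known location [Ingster and Suslina, 2003].

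## 4. Consequences for change point detection

Segment the uncorrected sequence $Y=XB_n$ by minimizing, over all partitions into intervals, the residual sum of squares plus $\pi_n>0$ times the number of changes. Let $\hat K$ be the number of changes of any minimizer. Part of the next theorem needs only the following noise condition.

**Assumption 3.** The $\epsilon_i$ are independent and centered. Their covariances $\Sigma_i$ are constant on each segment, with $\|\Sigma_i\|\le C$ and $\mathrm{tr}\,\Sigma_i\ge cp$. Moreover, $E\|\epsilon_i\|^4\le Cp^2$.

**Theorem 4.1.** *Let Assumption 1 hold with $\lambda\asymp n$. Suppose that $p=o(n)$, $\beta_n\asymp\sqrt n$ and $\min_kg_k\ge c\beta_n$. Put $e_n=p^2n^{-3/2}$.*

*(a) Under Assumption 3, suppose that $e_n\to\infty$ and $\pi_n=o(e_n)$. For every $\delta>0$, with probability tending to one, there is an estimated change within $\delta\beta_n$ of each $z_k$ and of each end of the block containing $z_k$. In particular, $\Pr(\hat K\ge3K)\to1$.*

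*(b) Under Assumption 2, there is a constant $L$, depending only on $K$, $q$ and the constants in the assumptions, such that for $L\log n\le\pi_n=o(n)$,*
$$\Pr(\hat K=K)\to1\ \text{ if }e_n/\pi_n\to0,\qquad \Pr(\hat K=3K)\to1\ \text{ if }e_n/\pi_n\to\infty.$$

With the Schwarz-type penalty $\pi_n=L\log n$ [Yao, 1988], the count thus triples as $p$ crosses $n^{3/4}\sqrt{\log n}$.

**Remark 4.1.** Part (a) applies to the central second moment deviation subspace. Take centered Gaussian observations $x_i\in\mathbb R^d$ with covariance eigenvalues in $[c,C]$ and one covariance change of Frobenius norm of order one. Replace each $x_i$ by its monomials of degrees one and two, so that $p=d(d+3)/2$. Assumption 3 follows from $E\|x_i\|^8=O(d^4)$ and the identity $\mathrm{Var}(a^\top x+x^\top Wx)=a^\top\Sigma a+2\,\mathrm{tr}\{(W\Sigma)^2\}$ for $x\sim N(0,\Sigma)$ and symmetric $W$. With the blocks of Theorem 4.1 and a logarithmic penalty, false changes appear when $n^{3/8}(\log n)^{1/4}\ll d\ll\sqrt n$.

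## 5. Conclusion

Consistent estimation of the mean deviation subspace does not ensure that the reduced data keep their change structure. In the Gaussian model with constant jumps, consistency holds for $p=o(n)$, whereas faithful projection at arbitrary locations by an admissible target requires $p=o(n^{3/4})$. Algorithm 1 closes this gap.

Faithfulness is a strict requirement, and its failure does not make every subsequent procedure fail. By Theorem 4.1(b), a penalty that dominates $e_n$ still gives the correct count. The optimality of the block length refers to faithfulness, not to the risk of a particular detector. All results are asymptotic, and we report no simulations. Growing $K$, serial dependence, and non-Gaussian versions of Theorems 2.1 and 3.1 remain open.

## Supplementary material

We take $\bar\mu=0$. This leaves the target matrices unchanged and only shifts each reduced sequence by a constant. We write "w.h.p." for "with probability tending to one".

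### S1. Preliminaries

Let $P_0$ be an orthogonal projector of rank $r$, $W$ a symmetric matrix and $V$ a frame, all deterministic. Under Assumption 2,
$$\|P_0\mathcal E\|=O_p(\sqrt{r+p}),\qquad \|P_0(\mathcal E\mathcal E^\top-\tau I)P_0\|=O_p(\sqrt{rp}+r), \tag{S.1}$$
$$\begin{aligned}\|\mathcal E^\top W\mathcal E-\mathrm{tr}(W)\Sigma\|&=O_p(\sqrt p\|W\|_F+p\|W\|),\\ E\|\{\mathcal E^\top W\mathcal E-\mathrm{tr}(W)\Sigma\}V\|_F^2&\le Cp\|W\|_F^2.\end{aligned} \tag{S.2}$$
The operator norm bounds follow from the Hanson–Wright inequality and a net of the unit sphere [Vershynin, 2018]. The last bound is a sum of entrywise variances.

We also use the theorem of Davis and Kahan [1970] in the following form. Let $V$ and $V'$ span the leading $q$-dimensional eigenspaces of symmetric matrices $M$ and $M'$. If the $q$th eigenvalue of $M'$ exceeds the $(q+1)$th eigenvalue of $M$ by $\gamma>0$, then $\|(I-VV^\top)V'\|_F\le\|(M-M')V'\|_F/\gamma$.

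The next lemma adapts the increment argument of Schechtman [2006] to frames.

**Lemma S1.** *Let $Z$ be a $d\times p$ standard Gaussian matrix, and let $V_0$ be a random frame independent of $Z$. Let $\hat V$ be any random frame with $E\|\hat V-V_0\|_F^2\le\eta^2$. On an extended space there are a standard Gaussian $N$ and a random orthogonal $O$ such that*
$$E\{\|Z\hat V-NO\|_F+\|O-I\|_F\}\le C\sqrt{pq}\,\eta.$$

*Proof.* The formula $\varrho(y,y')=\min_O\{\|y-y'O\|_F+\|O-I\|_F\}$ defines a metric on $\mathbb R^{d\times q}$ with the usual topology. The matrix $ZV_0$ is standard Gaussian. By Kantorovich–Rubinstein duality, it suffices to bound $E|f(Z\hat V)-f(ZV_0)|$ for every $f$ that is 1-Lipschitz for $\varrho$.

Fix frames $V,V'$, and let $O$ minimize $\|V-V'O\|_F$. Then $V^\top V'O$ is symmetric, and $\|O-I\|_F=\|V'O-V'\|_F\le2\|V-V'\|_F$. The matrices $V_\pm=(V\pm V'O)/2$ satisfy $V_+^\top V_-=0$, so $ZV_+$ and $ZV_-$ are independent.

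Given $ZV_+=y$, the difference $f(ZV)-f(ZV'O)$ has the law of $f(y+Z'V_-)-f(y-Z'V_-)$, with $Z'$ standard Gaussian. This is an odd function of $Z'$ with Lipschitz constant at most $\|V-V'\|_F$. Also $|f(ZV'O)-f(ZV')|\le\|O-I\|_F$. By Gaussian concentration, $f(ZV)-f(ZV')$ has sub-Gaussian norm at most $C\|V-V'\|_F$.

Apply Dudley's tail bound [Vershynin, 2018, Theorem 8.1.6] conditionally on $V_0$. The supremum of $|f(ZV)-f(ZV_0)|$ over frames with $\|V-V_0\|_F\le r$ has $L^4$ norm at most $Cr\sqrt{pq}$. Splitting according to the dyadic size of $\|\hat V-V_0\|_F/\eta$, and using the Hölder and Markov inequalities, gives
$$E|f(Z\hat V)-f(ZV_0)|\le C\sqrt{pq}\,\eta\Big(1+\sum_{j\ge1}2^j4^{-3(j-1)/4}\Big).$$
The series converges. ∎

### S2. Proof of Theorem 2.1

Put $M=X^\top AX$ and $M_*=X^\top HAHX$. Since $\Pi X=\Pi\mathcal E$,
$$G:=M-M_*=X^\top HA\Pi\mathcal E+\mathcal E^\top\Pi AHX+\mathcal E^\top\Pi A\Pi\mathcal E.$$
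Let $B_*$ be the basis nearest to $B$ of the leading $q$-dimensional eigenspace of $M_*$. It is a function of $HX$, which is independent of $\Pi\mathcal E$.

We have $HX=\Theta B^\top+O_p(\sqrt p)$ and $\mathrm{tr}(\Pi A\Pi)=-\mathrm{tr}(AH)=O(1)$. By (S.1), (S.2) and (2.4), both $M$ and $M_*$ equal $B\Theta^\top A\Theta B^\top+o_p(\lambda)$. Hence
$$V=B+o_p(1),\qquad HXV=\Theta+o_p(\sqrt\lambda)\qquad\text{for }V\in\{\hat B,B_*\}. \tag{S.3}$$

**Part (a).** Whenever $\|HX\|\le C\sqrt\lambda$, the three terms of $G$ give
$$E(\|GB_*\|_F^2\mid HX)\le C\{p\lambda\|\Pi AH\|_F^2+p\|A\|_F^2+1\}\le Cps^2.$$
The basis nearest to $B$ of a subspace with projector $P_0$ is $P_0B(B^\top P_0B)^{-1/2}$. This is a Lipschitz function of $P_0$ near $BB^\top$. The Davis–Kahan theorem therefore yields events $\mathcal A_n$ of probability tending to one such that
$$E\{\|\hat B-B_*\|_F^2\,1_{\mathcal A_n}\}\le Cps^2/\lambda^2.$$

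Write $\Pi\mathcal E=\Phi Z\Sigma^{1/2}$, where $\Phi$ is an orthonormal basis of the range of $\Pi$ and $Z$ is standard Gaussian. The map $\phi(V)=\Sigma^{1/2}VS(V)^{-1}$ sends frames to frames and has a bounded Lipschitz constant. Apply Lemma S1 with $V_0=\phi(B_*)$, taking $\hat V=\phi(\hat B)$ on $\mathcal A_n$ and $\hat V=V_0$ elsewhere. We obtain a standard Gaussian $N_1$ with
$$\Pi X\hat B=\Phi N_1OS(\hat B)+O_p(ps/\lambda),\qquad O=I+O_p(ps/\lambda).$$
Let $N'$ be an independent standard Gaussian matrix. Set $N=\Phi N_1+HN'$, $S=OS(\hat B)$ and $F=HX\hat B-HN'S$. By (S.3), these satisfy Definition 2.1.

**Part (b).** If $K=q$, then $H=J+\Theta\Lambda^{-1}\Theta^\top$, which gives the extra condition.

Suppose that $X\hat B$ is faithful but $ps/\lambda\ge c$ along a subsequence, to which we restrict. Since $s\le\|A\|_F+C\sqrt\lambda$, condition (2.4) gives $\sqrt p\,s/\lambda\to0$ and $p/\lambda\to0$. Thus $p\to\infty$ and $s\to\infty$. We show that the statistic $h(V)=\mathrm{tr}(V^\top GV)$ is too large at $\hat B$.

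*Step 1: the gradient at $B_*$.* Given $HX$, the matrix $\Pi AXB_*=\Pi AHXB_*+\Pi A\Pi\mathcal EB_*$ is Gaussian. Its mean is $\Pi A\Theta+o_p(s)$ by (S.3), and $\|\Pi A\Pi\|_F\ge\|A\|_F-O(1)$. Its Frobenius norm therefore has conditional second moment at least $cs^2$ w.h.p. The conditional variance of that norm is $O(1)$, by the Gaussian Poincaré inequality. Hence $\|\Pi AXB_*\|\ge cs$ w.h.p.

Let $\Omega$ be an orthonormal basis of the orthogonal complement of the columns of $X^\top H$, $B_*$ and $\Sigma B_*$. It has $p-O(1)$ columns, and
$$\Omega^\top MB_*=(\Pi\mathcal E\Omega)^\top\Pi AXB_*.$$
The two factors are independent given $HX$, because $\Omega^\top\Sigma B_*=0$. It follows that $b:=\|\Omega^\top MB_*\|\ge c\sqrt p\,s$ w.h.p.

*Step 2: the gain at $\hat B$.* Choose unit vectors $v\in\mathrm{Span}(B_*)$ and $w\in\mathrm{Span}(\Omega)$ with $w^\top Mv=b$. In an orthonormal basis of $\mathrm{Span}(B_*)$ containing $v$, replace $v$ by $v\cos t+w\sin t$. For $0\le t\le1/4$, this increases $\mathrm{tr}(V^\top MV)$ by at least $bt-2\|M\|t^2$. Take $t=b/(4\|M\|)$. Since $\hat B$ maximizes $\mathrm{tr}(V^\top MV)$ and $B_*$ maximizes $\mathrm{tr}(V^\top M_*V)$,
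$$h(\hat B)-h(B_*)\ge\frac{b^2}{8\|M\|}\ge\frac{cps^2}{\lambda}\ge cs\quad\text{w.h.p.} \tag{S.4}$$

*Step 3: the contradiction.* We have
$$h(V)=2\,\mathrm{tr}\{(HXV)^\top A\,\Pi XV\}+\mathrm{tr}\{(\Pi XV)^\top A\,\Pi XV\}.$$
For any standard Gaussian $N$, second moments give $HA\Pi N=O_p(s/\sqrt\lambda)$, $\Pi A\Pi N=O_p(s)$ and $N^\top\Pi A\Pi N=O_p(s)$. Faithfulness gives $\Pi X\hat B=\Pi NS+o_p(1)$. With (S.3), this yields $h(\hat B)=\psi(N)+o_p(s)$, where
$$\psi(N)=2\,\mathrm{tr}\{\Theta^\top A\Pi NS(B)\}+\mathrm{tr}\{S(B)N^\top\Pi A\Pi NS(B)\}.$$
By independence, $\Pi XB_*=\Pi N_*S(B_*)$ for a standard Gaussian $N_*$. Hence also $h(B_*)=\psi(N_*)+o_p(s)$.

The variables $\psi(N)/s$ and $\psi(N_*)/s$ are tight and have the same law. By (S.4), the first exceeds the second by a positive constant w.h.p. Their arctangents would then have different expectations for large $n$, which is impossible. ∎

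### S3. Proofs of Corollary 2.1 and Theorem 2.2

*Proof of Corollary 2.1.* The matrix $A=P-\alpha Q=I-J-(1+\alpha)Q$ has $0<\alpha\le1$, trace zero and $\|A\|_F^2=(m-1)(1+\alpha)$. For large $n$, each block contains at most one change. If $x=Hx$ has jumps $d_k$, then $\|Qx\|^2\asymp\sum_kg_kd_k^2$ and $d_k^2\le C\|x\|^2/n$. Therefore
$$\|QH\|_F^2\le Cg/n\to0,\qquad \|Q\Theta\|_F^2\asymp g\lambda/n\le\lambda/m. \tag{S.5}$$
In particular, $\Theta^\top A\Theta=\Lambda+o(\lambda)$, so $A$ is admissible.

Next, $\Pi AH=-(1+\alpha)\Pi QH$ and $\|HQ\Theta\|_F\le\|HQ\|\|Q\Theta\|_F$. Hence $\|\Pi A\Theta\|_F^2\asymp g\lambda/n$ and $s^2\asymp m+g\lambda/n$. Both parts of Theorem 2.1 apply. ∎

*Proof of Theorem 2.2.* Put $u_z=(I-J)1_{(z,n]}$, and write $\Pi_z$ for $\Pi$. If $s_z\le t$, then $t\ge\|A\|_F\ge c$ and
$$Au_z=a_zu_z+r_z,\qquad a_z\ge c,\qquad \|r_z\|=\|\Pi_zAu_z\|\le t\sqrt{n/\lambda}.$$
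Take two such locations $z<z'$, and let $\mathcal I=(z,z']$. Since $A1_{\mathcal I}=Au_z-Au_{z'}$,
$$\Pi_{z'}A1_{\mathcal I}=a_z\Pi_{z'}1_{\mathcal I}+\Pi_{z'}(r_z-r_{z'}),\qquad \|\Pi_{z'}1_{\mathcal I}\|^2=|\mathcal I|z/z'\ge|\mathcal I|/3.$$
Thus $\|A1_{\mathcal I}\|^2\ge c|\mathcal I|$ whenever $|\mathcal I|\ge\ell:=C't^2n/\lambda$. Here $C'$ is a large constant, chosen so that also $\ell\ge1$.

Take a maximal $\ell$-separated subset of $\{z:s_z\le t\}$, with $j$ points. Its consecutive points determine $j-1$ disjoint intervals, whose normalized indicators are orthonormal. Hence $c(j-1)\le\|A\|_F^2\le t^2$. The whole set has at most $(2\ell+1)j\le Cnt^4/\lambda$ points.

For the second statement, apply Theorem 2.1(b) to a sequence $z_n$ maximizing $s_z$ over $\mathcal Z_n$. This gives $\max_{\mathcal Z_n}s_z=o(\lambda/p)$, which we substitute for $t$. ∎

### S4. Proof of Theorem 3.1

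Put $\nu=\lambda+p$, $\varepsilon=m\sqrt{p+m}/\lambda\to0$ and $b=\lambda/n+m\sqrt{p/n}$. Then $b=o(\lambda/\sqrt n)$, $mp/n=o(\lambda)$ and $1+p/n\le C\nu/\lambda$. Define
$$U=P\Theta(\Theta^\top P\Theta)^{-1/2},\quad P_1=P-UU^\top,\quad T=X^\top U,\quad B_1=T(T^\top T)^{-1/2}.$$
The matrices $T$, $P_1X=P_1\mathcal E$ and $Q\mathcal E$ are independent. Let $M=X^\top(P-\alpha Q)X$ and $M_0=X^\top PX-(m-1)\Sigma$. Let $B_0$ be the basis nearest to $B_1$ of the leading $q$-dimensional eigenspace of $M_0$, and choose the basis $B_n$ nearest to $B_0$. Note that $MB_n=B_nD$.

*Step 1: the spectrum.* By (S.1),
$$PXX^\top P=P\Theta\Theta^\top P+\tau P+O_p(\sqrt{\lambda m}+\sqrt{mp}+m),$$
and the remainder is $o_p(\lambda)$. By (S.5), the leading $q$ eigenvalues of $M_0$ are those of $\Lambda+\tau I$ up to $o_p(\lambda)$. The others are at most $\tau+o_p(\lambda)$.

Let $G_0=M-M_0=-\alpha\{X^\top QX-(n-m)\Sigma\}$. Since $B_0$ is a function of $PX$, (S.2) and (S.5) give $G_0=O_p(b+mp/n)=o_p(\lambda)$ and $G_0B_0=O_p(b)$. The Davis–Kahan theorem and Weyl's inequality yield
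$$B_n-B_0=O_p(b/\lambda),\qquad G_0B_n=O_p(b),\qquad D^{-1}=O_p(1/\nu), \tag{S.6}$$
and $D-\tau I\succeq c\lambda I$ w.h.p.

*Step 2: the within-block part.* Let $P_{\mathcal L}$ project onto the span of the columns of $X^\top P$, $B_0$ and $\Sigma B_0$. It has rank at most $m+2q$ and is independent of $Q\mathcal E$. Hence $Q\mathcal EP_{\mathcal L}=O_p(\sqrt n)$. Moreover,
$$(I-P_{\mathcal L})B_nD=(I-P_{\mathcal L})\{G_0B_n-(m-1)\Sigma(B_n-B_0)\}=O_p(b).$$
Thus $Q\mathcal E(B_n-B_0)=O_p(\sqrt n\,b/\lambda+\sqrt{n+p}\,b/\nu)=o_p(1)$, and
$$QY=Q\Theta B^\top B_n+Q\mathcal EB_0+o_p(1). \tag{S.7}$$

*Step 3: the between-block noise.* The eigenvector equation reads
$$B_nD=TU^\top Y+\mathcal E^\top P_1Y-W,\qquad W=(m-1)\Sigma B_n-G_0B_n=O_p(m\sqrt{\nu/\lambda}). \tag{S.8}$$
Multiplying by $P_1\mathcal E$ gives
$$P_1Y(D-\tau I)=P_1\mathcal ETU^\top Y+P_1(\mathcal E\mathcal E^\top-\tau I)P_1Y-P_1\mathcal EW. \tag{S.9}$$
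Both $T$ and $U^\top Y=T^\top B_n$ are $O_p(\sqrt\nu)$, and $P_1\mathcal ET=O_p(\sqrt{m\nu})$ by independence. The three terms on the right are therefore $O_p(\sqrt m\,\nu)$, $o_p(\lambda)\|P_1Y\|$ and $O_p(\varepsilon\nu)$. Hence $P_1Y=O_p(\sqrt m\,\nu/\lambda)$. By (S.1), this gives
$$P(\mathcal E\mathcal E^\top-\tau I)P_1Y=O_p(\varepsilon\nu). \tag{S.10}$$

Put $V=TU^\top YD^{-1}$, whose columns lie in $\mathrm{Span}(B_1)$. By (S.8), $B_n-V=O_p(\varepsilon/\sqrt m)$. By (S.6) and the choice of bases, each of $B_0$, $B_n$ and $V$ then equals $B_1+o_p(m^{-1/2})$. Since $V=B_1B_1^\top V$ and $P_1\mathcal EB_1=O_p(\sqrt m)$, (S.9) and (S.10) imply
$$P_1Y(I-\tau D^{-1})=P_1\mathcal EB_1+o_p(1). \tag{S.11}$$

*Step 4: the signal directions.* Multiplying (S.8) by $U^\top\mathcal E$ gives
$$U^\top\mathcal EB_nD-\tau U^\top Y=(U^\top\mathcal ET-\tau I)U^\top Y+U^\top\mathcal E\mathcal E^\top P_1Y-U^\top\mathcal EW.$$
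Here $U^\top\mathcal ET-\tau I=O_p(\sqrt\nu)$. The other two terms are $O_p(\varepsilon\nu)$, by (S.10) and (S.8). Hence
$$U^\top Y(I-\tau D^{-1})=U^\top\Theta B^\top B_n+O_p(1). \tag{S.12}$$

*Step 5: the representation.* A mean and variance calculation using (S.5) gives $\hat\tau-\tau=O_p(1+\sqrt{p/n})$. Since $PYD^{-1}=O_p(\nu^{-1/2})$, replacing $\hat\tau$ by $\tau$ changes $\tilde Y$ by $o_p(1)$. With an independent standard Gaussian $N'$, put
$$N=Q\mathcal EB_0S(B_0)^{-1}+P_1\mathcal EB_1S(B_1)^{-1}+(J+UU^\top)N',\qquad S=S(B_0).$$
Conditioning on $PX$ for the first term, and then on $T$ for the second, shows that $N$ is standard Gaussian. We have $S(B_0)-S(B_1)=o_p(m^{-1/2})$ and $(Q+UU^\top)\Theta=\Theta$. Combining (S.7), (S.11) and (S.12) gives
$$\tilde Y=\mathbf 1a^\top+\Theta B^\top B_n+NS+U\xi+o_p(1),\qquad \xi=O_p(1).$$
By (S.5), $U=\Theta(\Theta^\top P\Theta)^{-1/2}+O(m^{-1/2})$. This proves (3.1) with $R=B^\top B_n+O_p(\lambda^{-1/2})$.

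Finally, $T=B(\Theta^\top P\Theta)^{1/2}+\mathcal E^\top U$. Therefore $B^\top T=\Lambda^{1/2}+o_p(\sqrt\lambda)$ and
$$T^\top T=\Lambda+\tau I+o_p(\nu),\qquad T^\top\Sigma T=\Lambda^{1/2}B^\top\Sigma B\Lambda^{1/2}+\mathrm{tr}(\Sigma^2)I+o_p(\nu).$$
These give $S=S_n+o_p(1)$ and $B^\top B_1=R_n\{I+o_p(1)\}$. Since $P_1\mathcal EB=O_p(\sqrt m)$, (S.8) gives $B^\top B_n=B^\top B_1\{I+o_p(1)\}+O_p(m/\lambda)$. The eigenvalues of $R_n$ have order $\sqrt{\lambda/\nu}$, and $m/\lambda+\lambda^{-1/2}=o(\sqrt{\lambda/\nu})$. This proves the claims on $R$ and $B^\top B_n$.

If $p=o(\lambda)$, then $R_n\to I$ and $S_n-S(B)\to0$. Our basis then differs from the one nearest to $B$ by a rotation $I+o_p(1)$, so $\tilde Y$ is faithful in either basis. ∎

### S5. Proof of Theorem 4.1

The least squares criterion does not depend on the choice of orthonormal basis. We use two standard deterministic facts.

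**(F1)** Let $u=(2\ell)^{-1/2}(1_{(t,t+\ell]}-1_{(t-\ell,t]})$. If $\|u^\top Y\|^2>3\pi_n$, there is an estimated change in $(t-\ell,t+\ell)$. Otherwise, adding changes at $t-\ell$, $t$ and $t+\ell$ would lower the residual sum of squares by at least $\|u^\top Y\|^2$.

**(F2)** Let $Y=F+\xi$, where $F$ has at most $K_0$ changes. Let $\omega$ be the maximum of $\|1_{\mathcal I}^\top\xi\|^2/|\mathcal I|$ over intervals $\mathcal I$. If $\pi_n>(2K_0+2)\omega$, then $\hat K\le K_0$. Indeed, refining the fitted partition by that of $F$ shows that the fitted residual sum of squares is at least $\|\xi\|_F^2-(\hat K+K_0+1)\omega$. Comparison with the partition of $F$ gives $(\hat K-K_0)\pi_n\le(\hat K+K_0+1)\omega$, which excludes $\hat K>K_0$.

**Part (a).** Here $n^{3/4}\ll p\ll n$, $A=P-\alpha Q$ and $\alpha\asymp n^{-1/2}$. Put $\mathcal T=\mathrm{diag}(\mathrm{tr}\,\Sigma_i)$ and $\Psi=\mathcal E\mathcal E^\top-\mathcal T$. For deterministic vectors $u,v$, independence gives
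$$E(u^\top\Psi v)^2\le C\Big(p\|u\|^2\|v\|^2+p^2\sum_iu_i^2v_i^2\Big). \tag{S.13}$$
Let $v_1,\dots,v_m$ be the normalized block indicators. Summing (S.13) over pairs of them gives $\|\bar P\mathcal E\|^2=O_p(\sqrt{np})$. Also $E\|\mathcal E^\top\mathcal E-\sum_i\Sigma_i\|_F^2\le Cnp^2$, so $\|\mathcal E\|^2=O_p(p\sqrt n)$. Since $\mathcal E^\top A\Theta=O_p(\sqrt{np})$, we obtain $X^\top AX=B\Theta^\top A\Theta B^\top+O_p(\sqrt{np})$. Hence $B_n-B=O_p(\sqrt{p/n})$ and $D=\Lambda+o_p(n)$. Writing $B_n=B+(B_n-B)$ gives
$$\bar P\mathcal EB_n=o_p(\sqrt p),\qquad QY=O_p(pn^{-1/4}). \tag{S.14}$$

Let $u$ be deterministic and supported on at most two blocks, with entries $O(n^{-1/4})$. The entries of $P\Theta$ are bounded, so (S.13) yields
$$\mathcal E\mathcal E^\top u=O_p(\sqrt{np}),\qquad P\Psi u=O_p(\sqrt p\,n^{1/4}),\qquad u^\top\Psi P\Theta=O_p(\sqrt{np}).$$
The eigenvector equation gives
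$$u^\top\mathcal EB_nD=u^\top\mathcal TPY+u^\top\mathcal EB\,\Theta^\top AY+u^\top\Psi PY-\alpha u^\top\mathcal E\mathcal E^\top QY.$$
The second term is $O_p(n)=o_p(pn^{1/4})$. The last two are $o_p(pn^{1/4})$ by (S.14). So is $u^\top\mathcal TJ\mathcal EB_n$, because $J\mathcal Tu=O(pn^{-1/4})$. Therefore
$$u^\top\mathcal EB_nD=u^\top\mathcal TP\Theta B^\top B_n+u^\top\mathcal T\bar P\mathcal EB_n+o_p(pn^{1/4}).$$
The first term is $O(pn^{1/4})$. The second is bounded by $Cp\max_j\|v_j^\top\mathcal EB_n\|$, over the blocks that meet the support of $u$. Taking $u=v_j$ and using $p=o(n)$ gives $v_j^\top\mathcal EB_n=O_p(pn^{-3/4})=o_p(n^{1/4})$. The second term is thus negligible, and
$$u^\top Y=u^\top\Theta B^\top B_n+u^\top\mathcal TP\Theta\Lambda^{-1}+o_p(\sqrt{e_n}). \tag{S.15}$$

Take the contrast in (F1) with $\ell=\lfloor\delta\beta_n\rfloor$, centered at a change or at an end of its block. We may take $\delta$ so small that these $3K$ windows are disjoint.

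At a change, the first term of (S.15) has order $n^{1/4}$, and the rest is $O_p(\sqrt{e_n})=o_p(n^{1/4})$. At a block end, the window lies in one true segment. There $u^\top\Theta=0$ and the diagonal of $\mathcal T$ is a constant of order $p$, while $P\Theta$ jumps by an amount of order one because $g_k\ge c\beta_n$. In both cases $\|u^\top Y\|^2\ge c_\delta e_n$ w.h.p., for a constant $c_\delta>0$. Now apply (F1).

**Part (b).** Theorem 3.1 applies. Solving the correction for $Y$ gives $Y=\tilde Y+P\tilde Y\Gamma$, where $\Gamma=\hat\tau(D-\hat\tau I)^{-1}=O_p(p/n)$. Thus $Y=F+\xi$, with
$$F=\mathbf 1a^\top+\Theta R+P\Theta R\Gamma,\qquad \xi=NS+PNS\Gamma+o_p(1).$$
The matrix $F$ has at most $3K$ changes. A Gaussian union bound over intervals gives $\omega\le C\log n$ w.h.p. For large $L$, (F2) gives $\hat K\le3K$ w.h.p. If $e_n/\pi_n\to\infty$, part (a) gives equality.

If $e_n/\pi_n\to0$, write $P\Theta=\Theta-Q\Theta$ and move $-Q\Theta R\Gamma$ from $F$ into $\xi$. Its squared norm is $O_p(e_n)$ by (S.5). The new $F$ has $K$ changes, and the new $\omega$ is at most $C\log n+o_p(\pi_n)$. By (F2), $\hat K\le K$ w.h.p. Contrasts on disjoint windows of length of order $n$ around the $z_k$ have $\|u^\top Y\|^2\ge cn$ w.h.p. Since $\pi_n=o(n)$, (F1) gives $\hat K\ge K$. ∎
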